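# Approximating the Single Facility Line Restoration Problem: Distinct versus Integrated Spare Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The single facility line restoration problem asks for the cheapest installation of spare facilities, each of capacity $b$, that allows the traffic on any failed edge to be rerouted. Balakrishnan, Magnanti, Sokol, and Wang model two versions. The integrated system may use capacity left idle in the working links, and the distinct system may not. We ask whether this choice changes how well the problem can be approximated, and show that it does. The distinct system has a 4-approximation algorithm for every $b$. The integrated system has a $(2b+2)$-approximation algorithm, but for every fixed $b\ge 3$ it has no $(b/2-\varepsilon)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If we also assume the Small Set Expansion Hypothesis, the lower bound rises to $b-\varepsilon$. Both lower bounds hold with unit costs and with at most one edge whose restoration requires new facilities. For instances with one such edge, a minimum cost flow attains the ratio $b$.

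## 1. Motivation

Working links come in fixed sizes and are seldom full. A carrier that can reroute traffic over the unused part of these links needs fewer spare facilities. Balakrishnan, Magnanti, Sokol, and Wang [2] observe that ATM networks permit this reuse and STM networks usually avoid it. They describe both technologies by one mixed integer program, the single facility line restoration problem (*SFLR*). The two models differ only by a constant, smaller than one facility, in each capacity constraint.

Both models are NP-hard, but they behave differently in the computations of [2]. The linear programming gap is at most about 0.1% for the distinct (STM) system. It is about 10% for the integrated (ATM) system with $b=12$, although cutting planes remove most of it. Is the integrated system merely in need of a better formulation, or is it a harder problem?

We show that it is harder, by a factor proportional to the facility size. Specifically, we prove that

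(i) unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm approximates the integrated system within $b/2-\varepsilon$;

(ii) under the additional assumption of the Small Set Expansion Hypothesis, this bound becomes $b-\varepsilon$; and

(iii) polynomial time algorithms attain the ratio 4 for the distinct system, $2b+2$ for the integrated system, and $b$ for the integrated system when only one failure requires new facilities.

For the OC-12 facilities tested in [2], for example, the distinct system can be approximated within 4, while the integrated system cannot be approximated within $6-\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 fixes terminology and reviews earlier work, and Section 3 states the model. Section 4 develops the lower bounds and Section 5 the algorithms. Section 6 concludes. Appendix A contains the longer proofs.

## 2. Introduction and literature review

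### 2.1. Terminology

Let $G=(N,E)$ be an undirected network. For $S\subseteq N$, the *cutset* $\delta(S)$ consists of the edges with exactly one end in $S$. For a vector $x$ and an edge set $K$, we write $x(K)=\sum_{e\in K}x_e$, and we abbreviate $K\setminus\{e\}$ to $K-e$. The incidence vector of an edge set $J$ is $\chi^J$.

A *$\rho$-approximation algorithm* runs in polynomial time and returns a feasible solution costing at most $\rho$ times the optimum. Our reductions are randomized, so our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

In a regular graph, the *expansion* of a node set is the probability that one step of the random walk, started at a uniform node of the set, leaves the set. The *Small Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [13] concerns sets containing a fraction $\delta$ of the nodes. It asserts that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish graphs in which some such set has expansion at most $\eta$ from graphs in which all such sets have expansion at least $1-\eta$.

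### 2.2. Previous contributions

Balakrishnan et al. [2] prove that *SFLR* is strongly NP-hard for $b=1$, where the two systems coincide, and develop valid inequalities for both systems. Chekuri, Gupta, Kumar, Naor, and Raz [5] give a constant factor approximation for a backup capacity model with a single restoration path per edge and no idle capacity.

With only one failure to protect, the integrated system is a fixed cost flow problem. Even, Kortsarz, and Slany [6] reduce label cover to fixed cost flow in directed graphs. Chakrabarty, Krishnaswamy, Li, and Narayanan [4] prove label cover hardness in undirected graphs. These are the closest earlier results. Their bounds are functions of the network size, and their capacities grow with the instance. We know of no earlier lower bound for a single commodity that is linear in the largest capacity.

Our first reduction arranges labels between a source and a sink in the manner of [4, 6]. Representing a directed cut by an undirected cut and edges to the terminals is a classical device; see Picard and Ratliff [12] and also [4]. Laekhanukit [8] and Lee and Manurangsi [9] use random sampling of constraints to obtain hardness in terms of a degree bound. We sample individual pairs of labels, because a flow can use several pairs belonging to one constraint. The hard problems from which we start are due to Minzer and Zheng [10] and to Raghavendra, Steurer, and Tulsiani [14].

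Our algorithm applies the rounding theorem of Jain [7] twice. Boyd, Cheriyan, Haddadan, and Ibrahimpur [3] use a similar scheme of covering and then augmenting for flexible graph connectivity.

## 3. Mathematical formulation

Each edge $e$ has an integer demand $d_e\ge0$, a facility cost $c_e\ge 0$, and an idle capacity $\beta_e$. In the *distinct system*, $\beta_e=0$. In the *integrated system*,
$$\beta_e=b\lceil d_e/b\rceil-d_e .$$
If we install $y_e$ facilities, edge $e$ offers $by_e+\beta_e$ units of capacity for restoration. When $e$ fails, the other edges must carry $d_e$ units between its ends. By the max-flow min-cut theorem, the problem is

$$\text{minimize } c\cdot y$$
subject to
$$(by+\beta)(K-e)\ge d_e\quad\text{for all cutsets }K\text{ and all }e\in K,\tag{3.1}$$
$$y\in\mathbb Z_+^E .$$

We assume that the problem is feasible. We denote its optimal value by OPT and the value of its linear programming relaxation by LP. An edge is *critical* if idle capacity alone does not suffice to restore it.

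## 4. Problem complexity

### 4.1. Lower bounds for the integrated system

**Theorem 4.1.** *Fix $b\ge3$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the integrated system has no $(b/2-\varepsilon)$-approximation algorithm.*

**Theorem 4.2.** *Fix $b\ge2$ and $\varepsilon>0$. If SSEH holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the integrated system has no $(b-\varepsilon)$-approximation algorithm.*

Both theorems also apply to algorithms that only estimate OPT. They hold even when the graph is simple, all costs equal 1, all demands are positive, at most one edge is critical, and all demands but one are at most $b$. We complete their proofs in Section 4.5.

### 4.2. The gate problem

We work through a directed problem. An instance of the *gate problem* has a directed multigraph with unit capacity arcs, a source $s$ with no entering arcs, a sink $t$ with no leaving arcs, and an integer target $F$. Some of the other nodes are *gates*. If we install $y_v\in\mathbb Z_+$ facilities at gate $v$, it can pass $by_v$ units of flow. We wish to permit an $s$-$t$ flow of value $F$ with the fewest facilities. Let GOPT be this number, with $\mathrm{GOPT}=\infty$ if no solution exists.

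**Proposition 4.3.** *Let $b\ge2$. Given a gate instance and an integer $\Lambda\ge2$, we can construct, in time polynomial in the size of the instance and in $\Lambda$, an integrated instance with*
$$\min\{\mathrm{OPT},\Lambda\}=\min\{\mathrm{GOPT},\Lambda\}.$$
*The integrated instance has all the properties listed after Theorem 4.2.*

Proof. See Appendix A.

In our gate instances, the arcs between gates are random. A Yes instance hides a set of gates with many arcs among them, so that facilities can be filled almost to capacity. In a No instance, the relevant sets of gates span at most about one arc per gate, so that each arc used requires about one facility. The following lemma establishes the second property.

**Lemma 4.4.** *Let $0<\eta<1$ and $C\ge1$, and let $k$ and $q$ be positive integers with $q^{\eta/2}\ge 3\mathrm e^3C$. Suppose that there are at most $2qk$ gates and that the arcs between gates result from independent trials. Let $\mathcal X$ be a fixed family of gate sets, each of size at most $(1-\eta)k$ and each spanning at most $Ckq^{-1+\eta/2}$ arcs in expectation. Then, with probability at least $2/3$, no member of $\mathcal X$ spans $k$ or more arcs.*

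Proof. A sum of independent indicators with mean $\lambda$ is at least $k$ with probability at most $\lambda^k/k!\le(\mathrm e\lambda/k)^k$. Moreover,
$$|\mathcal X|\le q^{(1-\eta)k}\sum_i\binom{2qk}{i}q^{-i}\le q^{(1-\eta)k}\mathrm e^{2k}.$$
The failure probability is therefore at most $(\mathrm e^3Cq^{-\eta/2})^k\le1/3$. ■

### 4.3. Two layers of gates

A *game* is a bipartite multigraph whose nodes are variables and whose edges are constraints. Each variable has at most $q$ possible labels, and each constraint accepts certain pairs of labels. The *value* of the game is the largest fraction of the constraints that one labeling satisfies. We use the following result.

**Fact 1** (Minzer and Zheng [10]). *For every $\theta>0$, there are arbitrarily large $q$ for which it is NP-hard to distinguish games of value at least $1-\theta$ (Yes instances) from games of value at most $q^{-1+\theta}$ (No instances).*

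Weights on constraints can be replaced by multiplicities with an arbitrarily small change in value, so we state the result for multigraphs.

Let the game have $n$ constraints, and let $\Delta$ be a large constant. For each variable $u$, create $\deg u$ *groups*. A group consists of one *hub*, which is not a gate, and one gate for each label of $u$. There are thus $n$ groups on each side.

Place $\Delta$ parallel arcs from $s$ to each left hub, and from each left hub to each of its gates. Similarly, place $\Delta$ parallel arcs from each right gate to its hub, and from each right hub to $t$.

For every constraint $(u,v)$, every group of $u$, every group of $v$, and every accepted pair of labels, perform $\Delta$ independent trials. Each trial creates an arc from the corresponding left gate to the corresponding right gate with probability $1/(\deg u\deg v)$.

**Proposition 4.5.** *Fix $b\ge2$ and $0<\eta<1/4$, and take $\theta=\eta/2$ and $F=\lceil(1-\eta)\Delta n\rceil$. For suitable constants $\Delta$ and $q$, the following holds with probability at least $2/3$:*

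*(i) for a Yes instance, $\mathrm{GOPT}\le 2(1+\eta)F/b$;*

*(ii) for a No instance, $\mathrm{GOPT}>(1-\eta)^2F$.*

Proof. See Appendix A.

### 4.4. Many layers of gates

With two layers, each unit of flow passes two gates but only one random arc, which accounts for the factor $1/2$ in Theorem 4.1. More layers would remove this loss. However, the hubs that spread the flow over the variables can be placed only at the two ends of the network. Small set expansion allows us to dispense with hubs.

Let $P$ be the random walk matrix of a regular weighted graph on a node set $V$. Let $\mu$ be the uniform probability measure on $V$, and write $\langle f,g\rangle=\mathbb E_\mu[fg]$.

**Fact 2** (Raghavendra, Steurer, and Tulsiani [14]; see also [1]). *Assume SSEH. There is a constant $\kappa\in(0,1]$ such that, for every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.*

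*Yes: some set $S$ has $\mu(S)=1/q$ and $\langle 1_S,P1_S\rangle\ge\mu(S)/2$.*

*No: every set $A$ satisfies $\langle1_A,P1_A\rangle\le\mu(A)^{1+\kappa}+\gamma$.*

The No case of [14] is expressed through the Gaussian noise stability of a set of measure $\mu(A)$ at a correlation $\rho<1$. We have fixed $\rho$ close enough to 1 to obtain the stated Yes case, and used the hypercontractive bound $\mu(A)^{2/(1+\rho)}$ on this stability [11].

A constant power of $P$ has the stronger No case that Lemma 4.4 requires.

**Lemma 4.6.** *For every $\eta>0$, there are constants $r\in\mathbb N$ and $C_1\ge1$, independent of $q$, with the following properties. Take $\gamma=q^{-2}$ and $M=P^{2r}$.*

*(i) In the Yes case, $\langle1_S,M1_S\rangle\ge4^{-r}\mu(S)$.*

*(ii) In the No case, $\langle1_A,M1_A\rangle\le C_1q^{\eta/2}\mu(A)^2$ whenever $\mu(A)\ge1/q$.*

Proof. See Appendix A.

Let $\Delta$ be a large constant, and put
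$$n=|V|/q,\qquad \ell=\lceil1/\eta\rceil,\qquad \sigma=4^{-r},\qquad F=\lceil\sigma\Delta n/2\rceil .$$
Create $\ell$ layers of gates, each a copy of $V$. Place $F$ parallel arcs from $s$ to each gate of the first layer, and from each gate of the last layer to $t$. For every gate $u$ and every gate $v$ in the next layer, perform $\Delta$ independent trials, each of which creates an arc $(u,v)$ with probability $M_{uv}$.

**Proposition 4.7.** *Fix $b\ge2$ and $0<\eta<1/4$. For suitable constants $\Delta$ and $q$, the following holds with probability at least $2/3$:*

*(i) for a Yes instance, $\mathrm{GOPT}\le(1+\eta)\ell F/b$;*

*(ii) for a No instance, $\mathrm{GOPT}>(1-\eta)^2\ell F$.*

Proof. See Appendix A.

### 4.5. Consequences

**Proof of Theorems 4.1 and 4.2.** Since $(1-\eta)^2/(1+\eta)\ge1-3\eta$, the two bounds in Proposition 4.5 differ by a factor of at least $(1-3\eta)b/2$. Those in Proposition 4.7 differ by a factor of at least $(1-3\eta)b$. Choose $\eta<\min\{1/4,\varepsilon/(3b)\}$, and apply Proposition 4.3 with a polynomially bounded $\Lambda$ larger than both bounds. An algorithm with the stated ratio would then solve the problem of Fact 1, or of Fact 2, with bounded error in polynomial time. ■

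**Remark.** Under the assumptions of either theorem, its ratio is also a lower bound on the worst-case integrality gap of any relaxation solvable in polynomial time. This includes (3.1) strengthened by any class of valid inequalities that can be separated in polynomial time.

**Remark.** Steps 1 and 2 in the proof of Proposition 4.3 produce an undirected fixed cost flow instance with capacities 1 and $b$, once each gate edge is replaced by $F$ parallel copies. Both lower bounds therefore hold for the single pair problem of [4] with integer capacities at most $b$. Buying the support of an integral minimum cost flow, with each edge priced at its cost divided by its capacity, attains the ratio $b$ for that problem. Under the assumptions of Theorem 4.2, this ratio is optimal.

## 5. Solution procedures

### 5.1. One critical edge

**Proposition 5.1.** *Integrated instances with at most one critical edge have a $b$-approximation algorithm.*

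Proof. If no edge is critical, take $y=0$. Otherwise, delete the critical edge and find an integral minimum cost flow of its demand between its ends. In this flow problem, edge $e$ carries $\beta_e$ units free and further units at a cost of $c_e$ each. An optimal installation supports a flow of cost at most $b\cdot\mathrm{OPT}$. If our flow uses $x_e$ paid units on edge $e$, install $\lceil x_e/b\rceil\le x_e$ facilities there. ■

Under the assumptions of Theorem 4.2, the ratio $b$ is thus best possible for these instances.

### 5.2. General networks

For $u\in\mathbb Z_+^E$, define the *shortfall* of a node set $S$ by
$$h_u(S)=\max_{e\in\delta(S)}\{d_e-u(\delta(S)-e)\},$$
with $h_u(S)=0$ if $\delta(S)$ is empty. A vector $x$ *covers* $h_u$ if $x(\delta(S))\ge h_u(S)$ for all $S$.

Since $h_u(S)=\max_{e\in\delta(S)}(d_e+u_e)-u(\delta(S))$, the shortfall is the residual requirement function of a Steiner network problem. It is therefore weakly supermodular, and its covering constraints can be separated by maximum flows. Jain's theorem takes the following form.

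**Fact 3** (Jain [7]). *Given $u$ and $E'\subseteq E$, suppose that some $x\in[0,1]^{E'}$ covers $h_u$. Then we can find in polynomial time a set $J\subseteq E'$ such that $\chi^J$ covers $h_u$ and $c(J)\le2\,c\cdot x$ for every such $x$.*

A cover need not restore every edge, because it may count a facility placed on the failed edge itself. The algorithm therefore covers twice.

**Algorithm Summary**

1. Solve the linear programming relaxation of (3.1), obtaining $y^0$. Let $x=by^0$.
2. Apply Fact 3 with $u=\beta+\lfloor x\rfloor$ and $E'=E$, obtaining $J$. Let $z=\lfloor x\rfloor+\chi^J$.
3. Apply Fact 3 with $u=\beta+bz$ and $E'=E\setminus J$, obtaining $J'$.
4. Return $z+\chi^{J'}$.

**Theorem 5.2.** *This procedure is a $(2b+2)$-approximation algorithm for the integrated system. The distinct system has a 4-approximation algorithm for every $b$.*

Proof. See Appendix A.

## 6. Conclusions

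Allowing restoration traffic to use idle working capacity changes the approximability of line restoration. The distinct system has ratio at most 4 for every facility size. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for the integrated system lies between $b/2$ and $2b+2$. Assuming SSEH as well, it is at least $b$, and it is exactly $b$ when at most one edge is critical.

We have not determined the leading constant for general networks. Our hard instances also contain one edge with a very large demand, so they do not explain the moderate gaps observed in [2]. They show that, under these assumptions, no efficient method can close such gaps on all networks.

## A. Proofs

**Proof of Proposition 4.3.**

We transform the gate instance in three steps. Let $m$ be its number of arcs. All node sets $S$ below contain $s$ and not $t$.

*Step 1.* Split each gate $v$ into a node $v^-$, which receives its entering arcs, and a node $v^+$, which emits its leaving arcs. Join the two by an undirected *gate edge* of capacity $by_v$. A simple path from $s$ can reach $v^+$ only through this edge, so the maximum flow is unchanged. Let $\operatorname{cap}_y(S)$ be the number of arcs leaving $S$ plus the capacity of the gate edges in $\delta(S)$. Then $y$ solves the gate problem if and only if $\operatorname{cap}_y(S)\ge F$ for all $S$.

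*Step 2.* Replace each arc $(i,j)$ by a new node $p$ and four undirected *unit edges*
$$\{i,p\},\quad\{p,j\},\quad\{s,j\},\quad\{p,t\}.$$
Every cut contains an edge of the path $s,j,p,t$. If $i\in S$ and $j\notin S$, it contains both $\{s,j\}$ and an edge of the path $i,p,t$. These bounds are attained by putting $p$ on the source side exactly when $i,j\in S$. Hence the cheapest extension of $S$ to the new nodes has capacity $m+\operatorname{cap}_y(S)$.

*Step 3.* Give each gate edge demand $b$, and hence idle capacity 0. Replace each unit edge by a path of $\Lambda$ edges with demand $b-1$, and hence idle capacity 1. Let $W$ be the set of all nodes other than $s$ and $t$ at this point. We may assume that $|W|\ge2$.

Join each $w\in W$ to $s$ and to $t$ by two new paths, its *supports*. Each support has $\Lambda$ edges with demand 1, and hence idle capacity $b-1$. Finally, add an edge $e^*=\{s,t\}$ with demand
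$$d_{e^*}=(b-1)|W|+m+F.$$
All costs equal 1, and the resulting graph is simple.

(1) Claim: no edge other than $e^*$ is critical.

The supports of the two ends of a gate edge carry $b-1$ units through $s$ and $b-1$ units through $t$, and $2(b-1)\ge b$. An edge of a subdivided unit edge has at most one end in $\{s,t\}$. Supports carry its $b-1$ units to that end, or through $s$ if it has no such end. An edge of a support lies on a cycle formed by the four supports of two nodes of $W$, and the rest of this cycle carries its one unit.

(2) Claim: $\mathrm{OPT}\le\mathrm{GOPT}$.

Install a solution $y$ of the gate problem on the gate edges. Every $s$-$t$ cut meets a support of each node of $W$, and it meets every subdivided unit edge whose ends it separates. By Steps 1 and 2, its capacity without $e^*$ is at least $(b-1)|W|+m+F$. Thus $e^*$ can be restored.

(3) Claim: if $\mathrm{OPT}<\Lambda$, then $\mathrm{GOPT}\le\mathrm{OPT}$.

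Take an optimal installation, and let $y$ be its restriction to the gate edges. Each path created in Step 3 contains an edge with no facility. Given a set $S$ from Step 1, extend it as cheaply as possible in Step 2. Then extend it along the subdivided unit edges and, after them, along the supports. If the ends of a path lie on the same side, place the whole path there. Otherwise, cut the path once, at an edge with no facility.

The resulting cut has capacity $(b-1)|W|+m+\operatorname{cap}_y(S)$ without $e^*$. Since $e^*$ can be restored, $\operatorname{cap}_y(S)\ge F$. Thus $y$ solves the gate problem. ■

**Proof of Proposition 4.5.**

Choose an integer $\Delta\ge\max\{(18/\eta)^2,\,2b/\eta\}$. Then $n\le\eta F/b$. Put $L=\lceil\Delta/\eta\rceil$, and choose $q$ from Fact 1 large enough for Lemma 4.4 with $C=L^2\Delta$.

A *transversal* $T$ contains one gate from each group. It defines a random labeling, in which each variable independently chooses one of its groups uniformly and takes the label that $T$ selects there. The expected number of arcs spanned by $T$ equals $\Delta$ times the expected number of constraints that this labeling satisfies. In particular, it is at most $\Delta n$ times the value of the game.

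(i) Let $T$ select an optimal labeling in all groups. The number of arcs spanned by $T$ has mean at least $(1-\eta/2)\Delta n$ and variance at most $\Delta n$. The number of these arcs at any one gate has mean and variance at most $\Delta$.

Delete arcs at overloaded gates until each gate of $T$ meets at most $\Delta$ of them. The expected number of deletions is at most $2n\sqrt\Delta$. The expected amount by which the original count falls below its mean is at most $\sqrt{\Delta n}$. By Markov's inequality, with probability at least $2/3$ these two losses total at most
$$9n\sqrt\Delta\le\eta\Delta n/2 .$$

In that event at least $F$ arcs remain. Send one unit from $s$ to $t$ through each of $F$ of them. Each group carries at most $\Delta$ units, so this flow respects all arc capacities. Rounding the load of each gate up to a multiple of $b$ requires at most $F/b+n$ facilities on each side. The total is at most $2(1+\eta)F/b$.

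(ii) Put $k=\lceil(1-\eta)F\rceil$, so that $n\le k\le F$. Call a gate set *thin* if it has at most $L$ gates in each group.

Given a thin set $Y$, form a transversal by choosing independently a uniform gate of $Y$ in each group that $Y$ meets, and any gate in each other group. Every potential arc within $Y$ lies within this transversal with probability at least $L^{-2}$. The expected number of arcs spanned by $Y$ is therefore at most
$$L^2\Delta n\,q^{-1+\eta/2}\le Ckq^{-1+\eta/2}.$$
There are at most $2qn\le 2qk$ gates. By Lemma 4.4, with probability at least $2/3$ no thin set of size at most $(1-\eta)k$ spans $k$ or more arcs.

In that event, suppose that a solution uses at most $(1-\eta)k$ facilities. Let $X$ be the set of gates that receive a facility, and take $F$ arc-disjoint $s$-$t$ paths that use only these gates. At most $F/L$ groups contain more than $L$ gates of $X$. Their hubs admit at most $\Delta F/L\le\eta F$ of the paths.

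Deleting these groups from $X$ leaves a thin set that spans at least $(1-\eta)F$ arcs, and hence at least $k$ arcs. This is a contradiction. Therefore $\mathrm{GOPT}>(1-\eta)k\ge(1-\eta)^2F$. ■

**Proof of Lemma 4.6.**

(i) The matrix $P$ is symmetric. Applying Jensen's inequality to the spectral decomposition of $1_S$ gives
$$\frac{\langle1_S,P^{2r}1_S\rangle}{\mu(S)}\ge\left(\frac{\langle1_S,P1_S\rangle}{\mu(S)}\right)^{2r}\ge4^{-r}.$$

(ii) We use a standard level set argument. Let $\alpha=(1+\kappa)/(2+\kappa)$, so that $1/2<\alpha<1$ and $(1+\kappa)(1-\alpha)=\alpha$.

Suppose that $\mu(A)\le\mu(B)$. The quantity $\langle1_A,P1_B\rangle-\gamma$ is at most $\mu(A)$. By the No case applied to $A\cup B$, it is also at most $(2\mu(B))^{1+\kappa}$. Taking the geometric mean of these bounds with weights $\alpha$ and $1-\alpha$ gives
$$\langle1_A,P1_B\rangle\le2\mu(A)^\alpha\mu(B)^\alpha+\gamma.\tag{A.1}$$
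By symmetry, (A.1) holds for all $A$ and $B$.

Now let $0\le f\le q$, with $\mathbb Ef=1$ and $\mathbb Ef^2=R\ge1$. The function $g=Pf$ satisfies $0\le g\le q$, $\mathbb Eg=1$, and $\mathbb Eg^2\le R$. Both $\mu(f>\tau)$ and $\mu(g>\tau)$ are therefore at most $\min\{1/\tau,R/\tau^2\}$, and
$$\int_0^\infty\min\{1/\tau,R/\tau^2\}^\alpha\,d\tau=\Big(\frac1{1-\alpha}+\frac1{2\alpha-1}\Big)R^{1-\alpha}.$$
Using (A.1) and $\gamma q^2=1$, we obtain
$$\mathbb Eg^2=\int_0^q\!\!\int_0^q\langle1_{\{g>\tau'\}},P1_{\{f>\tau\}}\rangle\,d\tau\,d\tau'\le C_0R^{2-2\alpha},$$
where $C_0\ge1$ depends only on $\kappa$.

Start from $f=1_A/\mu(A)$, for which $R\le q$, and apply this inequality $r$ times. With $C_1=C_0^{1/(2\alpha-1)}$, we find
$$\mathbb E(P^rf)^2\le C_1q^{(2-2\alpha)^r}.$$
Choose $r$ so that $(2-2\alpha)^r\le\eta/2$. The result follows because $\langle1_A,M1_A\rangle=\mu(A)^2\,\mathbb E(P^rf)^2$. ■

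**Proof of Proposition 4.7.**

Choose an integer $\Delta\ge\max\{(12\ell/\sigma)^2,\,2b/(\eta\sigma)\}$. Then $bn/\eta\le F\le\Delta n$. Choose $q\ge\ell\Delta$ large enough for Lemma 4.4 with $C=C_1\ell^2\Delta^2$.

(i) Keep only the copies of $S$, which give $n$ gates in each layer, and the arcs among them. By Lemma 4.6, the number of arcs between the first two layers has mean at least $\sigma\Delta n$. Its variance is at most $\Delta n$. Because $M$ is symmetric and stochastic, the indegree and outdegree of a gate in an inner layer have the same mean, and each has variance at most $\Delta$. They are independent, so their expected absolute difference is at most $\sqrt{2\Delta}$.

At each inner gate, pair as many entering arcs as possible with leaving arcs. Following the pairs from the first layer gives arc-disjoint paths. The number of paths that stop at an inner gate is at most the absolute difference of its two degrees. The expected amount by which the number of complete paths falls below $\sigma\Delta n$ is thus at most
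$$\sqrt{\Delta n}+(\ell-2)n\sqrt{2\Delta}\le2\ell n\sqrt\Delta .$$

With probability at least $2/3$, this loss is at most $6\ell n\sqrt\Delta\le\sigma\Delta n/2$, and at least $F$ paths reach the last layer. Sending one unit along each of $F$ of them requires at most $\ell(F/b+n)\le(1+\eta)\ell F/b$ facilities.

(ii) Put $k=(\ell-1)F$. Then $\ell n\le k\le\ell\Delta n\le|V|$, and the number of gates is $\ell qn\le qk$.

Let $X$ be a set of at most $k$ gates. Choose a set $A\subseteq V$ of size $k$ that contains every node with a copy in $X$. Then $1/q\le\mu(A)\le\ell\Delta/q$. By Lemma 4.6, the expected number of arcs spanned by $X$ is at most
$$\ell\Delta|V|\langle1_A,M1_A\rangle\le\ell\Delta C_1q^{\eta/2}k\,\mu(A)\le Ckq^{-1+\eta/2}.$$
By Lemma 4.4, with probability at least $2/3$ no set of at most $(1-\eta)k$ gates spans $k$ or more arcs.

Every flow of value $F$ uses at least $F$ arcs between each pair of consecutive layers. The gates that receive facilities in any solution therefore span at least $k$ arcs. Hence $\mathrm{GOPT}>(1-\eta)k\ge(1-\eta)^2\ell F$. ■

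**Proof of Theorem 5.2.**

Let $\varphi=x-\lfloor x\rfloor$. Since $y^0$ satisfies (3.1), every cutset $K$ and edge $e\in K$ satisfy
$$\varphi(K-e)\ge d_e-(\beta+\lfloor x\rfloor)(K-e).\tag{A.2}$$
Thus $\varphi$ covers the shortfall in Step 2. Fact 3 gives $c(J)\le2\,c\cdot\varphi$, so $c\cdot z\le2\,c\cdot x=2b\cdot\mathrm{LP}$. Since $\chi^J$ covers the same shortfall,
$$(\beta+z)(K-e)\ge d_e-\chi^J_e.\tag{A.3}$$

Call the pair $(K,e)$ *short* if $(\beta+bz)(K-e)<d_e$. By (A.3) and integrality, a short pair satisfies
$$e\in J,\qquad(\beta+z)(K-e)=(\beta+bz)(K-e)=d_e-1.\tag{A.4}$$
The shortfall in Step 3 is therefore 1 on cutsets that belong to a short pair and at most 0 on all others. We show that it has a fractional cover on $E\setminus J$ costing at most OPT.

*Case $b=1$.* For a short pair, (A.2) and (A.4) give $\varphi(K-e)\ge|J\cap(K-e)|+1$. Since $\varphi\le1$, it follows that $\varphi(K\setminus J)\ge1$. The restriction of $\varphi$ to $E\setminus J$ is thus a cover, and it costs at most LP.

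*Case $b\ge2$.* For a short pair, (A.4) gives $z(K-e)=0$ and $\beta(K-e)=d_e-1$. Hence $K-e$ is disjoint from $J$, and an optimal solution $y^*$ installs a facility on $K-e$. The restriction of $\min\{y^*,1\}$ to $E\setminus J$ is thus a cover, and it costs at most OPT.

In both cases, Step 3 succeeds and $c(J')\le2\,\mathrm{OPT}$. For each short pair $(K,e)$, the set $J'$ contains an edge of $K$, and this edge differs from $e$ because $e\in J$. The returned solution therefore satisfies (3.1), and it costs at most $(2b+2)\mathrm{OPT}$.

For the distinct system, an integer vector satisfies (3.1) if and only if $y(K-e)\ge\lceil d_e/b\rceil$ for all $K$ and $e\in K$. This is the round-up-and-scale-down transformation of [2]. It yields an equivalent instance with $b=1$, for which the ratio is 4. ■

## References

[1] P. Austrin, T. Pitassi, and Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. *Proc. APPROX*, 2012.

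[2] A. Balakrishnan, T. Magnanti, J. Sokol, and Y. Wang. Modeling and solving the single facility line restoration problem. Working Paper OR 327-98, Operations Research Center, MIT, 1998. Journal version: Spare-capacity assignment for line restoration using a single-facility type. *Operations Research*, 50(4):617–635, 2002.

[3] S. Boyd, J. Cheriyan, A. Haddadan, and S. Ibrahimpur. Approximation algorithms for flexible graph connectivity. *Mathematical Programming*, 204, 2024.

[4] D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan. Capacitated network design on undirected graphs. *Proc. APPROX*, 2013.

[5] C. Chekuri, A. Gupta, A. Kumar, J. Naor, and D. Raz. Building edge-failure resilient networks. *Algorithmica*, 43:17–41, 2005.

[6] G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Transactions on Algorithms*, 1(1):74–101, 2005.

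[7] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[8] B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. *Proc. SODA*, 2014.

[9] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. *Proc. ITCS*, 2024.

[10] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. *Proc. STOC*, 2024.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.

[13] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. *Proc. STOC*, 2010.

[14] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *Proc. IEEE Conference on Computational Complexity*, 2012.
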